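\documentclass[amssymb,aps,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath}
\usepackage{hyperref}

\def\kb#1#2{| #1 \rangle\!\langle #2 |}
\def\cA{\mathcal{A}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\ind#1{\mathbf{1}[#1]}
\def\eq#1{Eq.~\eqref{eq:#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Two-Body Quantum Markov Networks Encode Finite-Range Commuting Lattice Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Brown and Poulin proved that a positive quantum Markov network on a triangle-free graph is the Gibbs state of commuting one- and two-body terms, and noted that their proof does not cover two-body Hamiltonians on graphs with triangles. We show that neither the theorem nor its consequences for entanglement extend to that setting. Consider any finite-range commuting Hamiltonian with bounded terms and particle dimension, on a lattice of any fixed dimension. We reproduce it exactly, on an invariant subspace containing all low-energy states, by a two-body Hamiltonian whose Gibbs states are finite-range Markov networks at every temperature. The encoding is a local circuit of bounded depth, and the couplings and site dimensions are large but independent of the system size. A simpler construction encodes the code space of any low-density parity-check stabilizer code on a three-colorable graph of bounded degree. It yields two-body Markov networks on $N$ sites that, at a constant temperature, are at trace distance $1-O(1/N)$ from every positive Markov network with bounded site dimension on any triangle-free graph. We also give a two-body Markov network on the triangular lattice that has no decomposition into commuting clique terms.
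\end{abstract}

\maketitle

\section{Introduction}

A probability distribution is Markov with respect to a graph when any two sets of variables become independent once a set separating them is known. By the Hammersley-Clifford Theorem \cite{HC71}, the positive distributions with this property are the Gibbs distributions of interactions on the cliques of the graph. Little is lost classically by keeping only pairwise interactions. One adds a variable for each clique, makes it copy the variables of that clique through pairwise penalties, and lets it carry the interaction energy; see \cite{B08} for such reductions with Ising spins.

Quantum Markov networks \cite{LP08} are defined by the vanishing of the quantum conditional mutual information, and commuting Hamiltonians are their main source. Extending a result for trees \cite{PH11}, Brown and Poulin \cite{BP12} showed that there is no other source of positive networks on a triangle-free graph. The commuting terms are then two-body, so a theorem of Bravyi and Vyalyi \cite{BV05} applies, and the network is a mixture of states prepared by circuits of bounded depth.

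The absence of triangles plays two roles in this result. It forces the Hamiltonian to be two-body, and it allows any two neighbors of a vertex to be shielded from each other. Brown and Poulin point out that their argument does not reach two-body Hamiltonians placed on a triangular lattice, where only the first property remains. Their own counterexample on a graph with triangles uses three-body terms. Quantum information cannot be copied, so the classical reduction is unavailable, and one could expect two-body Markov networks to be simple on every graph.

In this article, we show that they are not. Our main result (Theorem~\ref{thm:lattice}) embeds every finite-range commuting Hamiltonian on $\mathbb Z^D$, with bounded terms and particle dimension, in a two-body Hamiltonian whose Gibbs states are exactly Markov at a finite range. The embedding includes all states below any fixed excitation energy, and it applies for instance to string-nets \cite{LW05} and to Haah's code \cite{Haah11}. For low-density parity-check (LDPC) stabilizer codes we encode the code space without assuming a lattice, on a graph with no clique larger than a triangle (Theorem~\ref{thm:stab}). This gives an asymptotically maximal lower bound on the distance to positive triangle-free networks of bounded site dimension (Corollary~\ref{cor:far}). In both constructions the Hamiltonian has two decompositions, one into two-body terms and another into commuting terms. Theorem~\ref{thm:wheel} shows that on the triangular lattice a decomposition into commuting clique terms need not exist at all.

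These results are also statements about Hamiltonian gadgets. Perturbative gadgets produce two-body approximations of many-body Hamiltonians \cite{KKR06,OT08}, including topological ones \cite{K10,BFBD11}, but they do not preserve commutativity \cite{BH24}. Two exact constructions are closest to ours. Ocko and Yoshida \cite{OY11} found two-body Hamiltonians whose ground spaces are locally equivalent to those of the toric code and of quantum double models. Their decoupling of neighboring gadgets holds inside particular invariant subspaces, whereas the Markov property of a Gibbs state involves the whole Hilbert space. Bravyi, Duclos-Cianci, Poulin, and Suchara \cite{BDPS13} found a three-qubit Hamiltonian in the toric code phase whose terms fall into small mutually commuting clusters. Their model becomes two-body if each vertex qubit is grouped with two opposite edge qubits, vertical and horizontal on alternate sublattices, so a two-body network in that phase is implicit in their work. To our knowledge, no such construction was known for general stabilizer codes or for general commuting lattice Hamiltonians.

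\section{Quantum Markov Networks}

\subsection{Markov networks and two-body Hamiltonians}

We place a finite-dimensional system, called a site, at each vertex of a finite graph $G$. A state $\rho$ is a {\em quantum Markov network} on $G$ if $I(A:C|B)=0$ whenever $A$, $B$, $C$ are disjoint and every path from $A$ to $C$ meets $B$. It is {\em positive} if $\rho>0$. For $\beta>0$, the Gibbs state $\rho_\beta\propto e^{-\beta H}$ is a Markov network if and only if $H$ is {\em shield commuting} \cite{HJPW04,BP12}. This means that for every partition of the vertices into $A$, $B$, $C$ with no edge between $A$ and $C$,
\begin{equation}
H=H_{AB}+H_{BC},\qquad [H_{AB},H_{BC}]=0,
\label{eq:shield}
\end{equation}
where the two terms are Hermitian and subscripts indicate supports. In particular, any sum of mutually commuting terms on the cliques of $G$ gives a Markov network at every temperature.

A Hamiltonian is {\em two-body} if it is a sum of operators acting on at most two sites each. As in \cite{BV05,BP12}, sites need not be qubits. A quantity is {\em bounded} if it has an upper bound that is independent of the size of the system.

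\subsection{Triangle-free networks}

We recall the two results whose limits we want to establish.

\begin{theorem}[Brown and Poulin \cite{BP12}]
A positive quantum Markov network on a triangle-free graph is the Gibbs state of a sum of mutually commuting Hermitian operators $h_e$ and $h_v$, one for each edge and each vertex.
\label{thm:BP}
\end{theorem}

\begin{theorem}[Bravyi and Vyalyi \cite{BV05}]
Let $h_e$ and $h_v$ be mutually commuting Hermitian operators on the edges and vertices of any graph. The space of each site decomposes as
\begin{equation}
\cH_v=\bigoplus_\alpha \cH_{v,\alpha}\otimes\bigotimes_{e\ni v}\cH_{v,\alpha,e}
\end{equation}
so that all terms preserve the summands and, within them, $h_v$ acts only on $\cH_{v,\alpha}$ and $h_e$ only on the two factors labeled by $e$.
\label{thm:BV}
\end{theorem}

Such a Hamiltonian has an eigenbasis of states that are obtained from a product of one-factor and two-factor states by an isometry on each site. A site of dimension $d$ has at most $\log_2 d$ non-trivial factors in each summand, whatever its degree. Each of these eigenstates can therefore be prepared, with ancillas and two-qubit gates between arbitrary pairs, in a depth that depends only on $d$. We call the marginals of states prepared in bounded depth {\em shallow}. The two theorems show that a positive Markov network with bounded site dimension on a triangle-free graph is a mixture of shallow states.

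\section{Two-body networks on graphs with triangles}

\subsection{Two-body and Markov does not imply commuting}

We first rule out the literal extension of Theorem~\ref{thm:BP}.

\begin{theorem}
Let $G$ be a finite induced subgraph of the triangular lattice containing a vertex and its six neighbors. There is a nearest-neighbor two-body Hamiltonian, with sites of dimension at most $12$, that is shield commuting on $G$ and is not a sum of mutually commuting operators on the cliques of $G$.
\label{thm:wheel}
\end{theorem}

The example rests on the fact that a positive matrix supported on a cycle need not split into positive matrices supported on the edges \cite{AHMR88}. Label the six neighbors cyclically by $i=1,\ldots,6$. Let $\Gamma$ be the adjacency matrix of this hexagon with the sign of one edge reversed. Its eigenvalues are $\sqrt3$, $0$, and $-\sqrt3$, each twice. Hence there are vectors $a_i,b_i\in\mathbb C^4$ with
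\begin{equation}
\langle a_i|a_j\rangle=\frac{\delta_{ij}}2+\frac{\Gamma_{ij}}{2\sqrt3},\quad
\langle b_i|b_j\rangle=\frac{\delta_{ij}}2-\frac{\Gamma_{ij}}{2\sqrt3}.
\end{equation}
Give the central site the space $\mathbb C^4\oplus\mathbb C^4\oplus\mathbb C^4$, and let $H_0$ equal $1$, $0$, and $-1$ on the three summands. The vectors $e_i=(a_i/\sqrt2,\,b_i,\,a_i/\sqrt2)$ are orthonormal, and $\langle e_i|H_0|e_j\rangle=0$ for all $i,j$. When $i$ and $j$ are distinct and not adjacent, $\langle e_i|H_0^n|e_j\rangle=0$ for every $n\geq0$.

All other sites are qubits. Write $n_i=\kb11_i$ and $p_i=\kb{e_i}{e_i}$, and define the Hermitian unitary $U=\prod_i(1-2n_ip_i)=1-2\sum_in_ip_i$. Since $p_iH_0p_j=0$, the Hamiltonian
\begin{equation}
H=UH_0U=H_0-2\sum_{i=1}^6 n_i\,(p_iH_0+H_0p_i)
\end{equation}
is two-body.

To verify \eq{shield}, we may assume that the center lies in $B$, since otherwise all of $H$ is supported on $AB$ or on $BC$. Let $\Pi$ project onto the span of the vectors $H_0^ne_i$ with $i\in A$ and $n\geq0$. It commutes with $H_0$, fixes $e_i$ for $i\in A$, and annihilates $e_j$ for $j\in C$. Thus $U\Pi H_0U$ acts trivially on $C$ and $U(1-\Pi)H_0U$ acts trivially on $A$. These two operators commute and sum to $H$.

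Now suppose that $H$ is a sum of commuting clique terms, and let $h$ be one of them. Then $h'=UhU$ commutes with $H_0$. The clique of $h$ misses four consecutive sites $j$ of the hexagon, and for each of them $h'$ commutes with $U\sigma^x_jU=\sigma_j^x(1-2p_j)$. It therefore commutes with every frequency component of this operator under the evolution generated by $H_0$. Write $e_j=e_j^++e_j^0+e_j^-$ according to the eigenvalues of $H_0$. The component of frequency one is
\begin{equation}
-2\sigma^x_j\big(\kb{e_j^+}{e_j^0}+\kb{e_j^0}{e_j^-}\big),
\end{equation}
and its square is $2\kb{e_j^+}{e_j^-}$. Frequency minus one gives the adjoint.

Four consecutive $a_j$ form a basis of $\mathbb C^4$, because the adjacency matrix of a path on four vertices has norm $2\cos(\pi/5)<\sqrt3$. Neighboring $a_j$ are not orthogonal. The four operators $\kb{e_j^+}{e_j^-}$ and their adjoints thus generate all operators on the sum of the first and third summands. Every $h'$ commutes with this algebra, but their sum $H_0$ does not. This contradiction proves Theorem~\ref{thm:wheel}.

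\subsection{Stabilizer codes need only triangles}

The previous obstruction disappears when seven sites are merged. The next construction produces obstructions that survive any bounded merging.

\begin{theorem}
Let $s_1,\ldots,s_m$ be commuting Hermitian Pauli operators on $n$ qubits with a common $+1$ eigenvector. Suppose that each acts on between $1$ and $k$ qubits and that each qubit is acted on by at most $k$ of them. Put $H_S=\sum_j(1-s_j)/2$. After adding ancillas, the qubits can be grouped into $\Theta(n)$ sites of bounded size, on a three-colorable graph $G$ of bounded degree, so that the following holds. There is a two-body Hamiltonian $\tilde H$ that is also a sum of mutually commuting bounded terms on the cliques of $G$, and a circuit $U$ of bounded depth, with
\begin{align}
\ker\tilde H&=U(\ker H_S\otimes|0\rangle),\\
U^\dagger\tilde HU&\geq c\,H_S\otimes 1.
\label{eq:dominate}
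\end{align}
The constant $c>0$ and all bounds depend only on $k$.
\label{thm:stab}
\end{theorem}

The proof uses the following dressing twice. Suppose that the qubits of a code are grouped into sites, and write each generator as $s_j=\prod_{v\in S_j}s_{j,v}$, where $S_j$ is a set of sites containing its support and $s_{j,v}$ is a Hermitian Pauli operator on $v$. For $j<j'$, the number of sites at which $s_{j,v}$ and $s_{j',v}$ anticommute is even. Choose a graph on $S_j\cap S_{j'}$ whose vertices of odd degree are exactly these sites. For each of its edges $uv$, add a Bell pair with one qubit in $u$ and one in $v$. Multiply $s_{j,u}$ and $s_{j,v}$ by $\sigma^x$ on the new qubit of their site, and multiply $s_{j',u}$ and $s_{j',v}$ by $\sigma^z$. Call the two stabilizers of the pair {\em bonds}, and assign $\sigma^z\sigma^z$ to $j$ and $\sigma^x\sigma^x$ to $j'$. Pairs of virtual qubits are used for a similar purpose in the perturbative models of \cite{BR06,BFBD11}.

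Let $t_{j,v}$ denote the dressed factors. Three properties follow directly from the construction.
\begin{enumerate}
\item All $t_{j,v}$ commute with each other, and so do all bonds.
\item A bond $uv$ assigned to $j$ anticommutes with $t_{j,u}$ and $t_{j,v}$, and commutes with every other dressed factor.
\item The product $t_j=\prod_vt_{j,v}$ equals $s_j$ times a bounded number of bonds.
\end{enumerate}
The $t_j$ and the bonds thus stabilize the old code space tensored with the Bell pairs.

The first pass makes the code three-partite, in the spirit of the subdivided codes of \cite{LLH24}. Take each original qubit as a site of the first color. For each pair $j<j'$ with overlapping supports, add to $S_j$ and $S_{j'}$ a new empty site of the second color. Dress along the star joining this site to the qubits where the two generators anticommute. Next, add for each $j$ a site of the third color with one qubit $(j,v)$ in the state $|+\rangle$ for each $v\in S_j$, and apply $t_{j,v}$ controlled on that qubit. These gates commute and form a circuit of bounded depth. By properties 1 and 2, the resulting code is generated by
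\begin{equation}
\sigma^x_{(j,v)}t_{j,v},\qquad \prod_{v\in S_j}\sigma^x_{(j,v)},\qquad b\,\sigma^z_{(j,u)}\sigma^z_{(j,v)},
\end{equation}
where $b$ runs over the bonds $uv$ assigned to $j$. Here we have replaced $t_j$ by its product with the generators of the first kind. Each new generator touches at most one site of each color. We let $G$ join two sites when a generator touches both.

For the second pass, rename these generators $s_j$ and let $S_j$ be their supports, which are cliques of $G$. Dress again, using for each pair $j<j'$ a matching of the sites where they anticommute. In addition, for each $j$ and each pair of sites $u,v\in S_j$, add a Bell pair, multiply $t_{j,u}$ and $t_{j,v}$ by $\sigma^x$, assign $\sigma^z\sigma^z$ to $j$, and leave $\sigma^x\sigma^x$ unassigned. The three properties still hold, unassigned bonds commute with all dressed factors, and the bonds assigned to $j$ now connect $S_j$. Define
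\begin{align}
h_j&=-\sum_{v\in S_j}t_{j,v}-\sum_{b\text{ assigned to }j}b,
\label{eq:hj}\\
\tilde H&=\sum_j(h_j-\epsilon_j)+\sum_{b\text{ unassigned}}(1-b),
\end{align}
where $\epsilon_j$ is the lowest eigenvalue of $h_j$. This Hamiltonian is two-body. Let $\cA_j$ be the algebra generated by the terms of \eq{hj}. Properties 1 and 2 show that different $\cA_j$ commute, so $\tilde H$ is a sum of commuting clique terms.

It remains to find the ground space of $h_j$. The operator $t_j$ and the products of bonds around cycles are central in $\cA_j$. Once their values are fixed, the bonds of a spanning tree and the $t_{j,v}$ generate the Pauli algebra of $|S_j|-1$ qubits. Every irreducible representation of $\cA_j$ therefore has the form
\begin{equation}
t_{j,v}\mapsto\sigma^x_v,\qquad b_{uv}\mapsto\eta_b\,\sigma^z_u\sigma^z_v,\qquad\eta_b=\pm1,
\end{equation}
restricted to one value of the parity $\prod_v\sigma_v^x$. In other words, $h_j$ is a transverse-field Ising model on at most three spins.

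When all $\eta_b=1$, the Perron-Frobenius Theorem in the $\sigma^z$ basis shows that the ground state is unique and has even parity. In the $\sigma^x$ basis, the same theorem shows that all its even-parity amplitudes are positive, since the bonds connect $S_j$. For general signs, replacing the amplitudes of a state in the $\sigma^x$ basis by their moduli and every $\eta_b$ by $1$ cannot increase the energy. The ferromagnetic ground energy can be attained only if this replacement gives the ferromagnetic ground state and changes none of the off-diagonal contributions. This forces the product of the $\eta_b$ around each cycle to be $1$.

The representation with even parity and trivial cycle products does occur, because the code space is non-zero. Hence the ground projector $\Pi_j$ of $h_j$ has rank one in this representation and vanishes in all others. The same is true of the projector $\Pi_j^0$ onto the states fixed by $t_j$ and by all bonds assigned to $j$. It follows that $\Pi_j=u_j\Pi_j^0u_j^\dagger$ for a unitary $u_j\in\cA_j$. The product $u=\prod_ju_j$ is a circuit of bounded depth, and
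\begin{equation}
u^\dagger\tilde Hu\geq c_0\sum_j(1-\Pi_j^0)+\sum_{b\text{ unassigned}}(1-b).
\end{equation}
Both sides have the dressed code space as their kernel. The constant $c_0>0$ is uniform because only finitely many Ising models arise.

Finally, in each pass every old generator, conjugated by the gates applied, is a product of a bounded number of new generators, and each new generator is used a bounded number of times. The inequality $1-ss'\leq(1-s)+(1-s')$ for commuting Hermitian involutions then gives \eq{dominate}. This completes the proof of Theorem~\ref{thm:stab}.

\subsection{How far are these networks from triangle-free ones?}

We apply the construction to codes with no shallow low-energy states.

\begin{theorem}[Anshu, Breuckmann, and Nirkhe \cite{ABN23}]
There are constants $k$ and $\epsilon>0$ and an infinite family of stabilizer codes as in Theorem~\ref{thm:stab} such that preparing any state with $\langle H_S\rangle<\epsilon n$, even with ancillas, requires circuit depth $\Omega(\log n)$.
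\label{thm:NLTS}
\end{theorem}

\begin{corollary}
There is a constant $\beta_0$ and an infinite family of two-body Hamiltonians on $N$ sites of bounded dimension, whose Gibbs states $\rho_\beta$ are Markov networks on three-colorable graphs of bounded degree, with the following property. Fix $d$ and $t$. Take any positive Markov network on any triangle-free graph, with sites of dimension at most $d$, each stored in $\lceil\log_2d\rceil$ qubits. Let $\tau$ be obtained from it by adding ancillas, applying a circuit of depth $t$, and discarding qubits. Then for all $\beta\geq\beta_0$,
\begin{equation}
\tfrac12\|\rho_\beta-\tau\|_1\geq1-O(1/N),
\end{equation}
where the implied constant depends only on $d$ and $t$.
\label{cor:far}
\end{corollary}

To prove this, let $\tilde H$ be the Hamiltonian of Theorem~\ref{thm:stab} for these codes, so $N=\Theta(n)$. We distinguish the two states by measuring $\tilde H$. By Theorems~\ref{thm:BP} and \ref{thm:BV}, $\tau$ is a mixture of shallow states. Each of them remains shallow after $U^\dagger$ is applied, so for large $n$ it has $\langle\tilde H\rangle\geq c\epsilon n$ by \eq{dominate} and Theorem~\ref{thm:NLTS}. Its energy variance is $O(n)$, since the light cone of each term meets those of a bounded number of other terms. By Chebyshev's inequality, an outcome below $c\epsilon n/2$ has probability $O(1/n)$ in $\tau$. In $\rho_\beta$, the partition function is at least $1$ and the Hilbert space has dimension $2^{O(n)}$. The remaining outcomes thus have probability at most $2^{O(n)}e^{-\beta c\epsilon n/2}$, which is exponentially small for $\beta$ above a constant. This proves the corollary.

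\section{Two-body networks for commuting lattice Hamiltonians}

The dressing above relies on Pauli operators commuting up to a sign. On a lattice we can do without any algebraic assumption of this kind. Distances are measured in the maximum norm, and a {\em local circuit} is a bounded number of layers of isometries acting on disjoint systems of bounded diameter.

\begin{theorem}
Fix positive integers $D$, $d$, $r$ and a number $\Delta>0$. Let $\Lambda\subset\mathbb Z^D$ be finite, with a particle of dimension at most $d$ at each point. Let $H=\sum_{g\in\Lambda}h_g$ have ground energy $E_{\min}$, where the $h_g$ are Hermitian, commute, have norm at most $1$, and act within distance $r$ of $g$. There is a tiling of $\mathbb Z^D$ by cubes of bounded side, a system with one site of bounded dimension for each cube meeting $\Lambda$, a Hamiltonian $\tilde H$ on that system, and a local circuit $W$, such that
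\begin{enumerate}
\item[(i)] $\tilde H$ is two-body, with bounded range and strength;
\item[(ii)] $\tilde H$ is a sum of mutually commuting Hermitian terms of bounded range;
\item[(iii)] $\tilde HW=WH$;
\item[(iv)] $\tilde H\geq E_{\min}+\Delta$ on the orthogonal complement of the image of $W$.
\end{enumerate}
All bounds depend only on $D$, $d$, $r$, and $\Delta$.
\label{thm:lattice}
\end{theorem}

By (ii), every Gibbs state of $\tilde H$ is a Markov network on the graph joining sites within a bounded distance. By (iii), projecting it onto the image of $W$ gives the encoded Gibbs state of $H$ at the same temperature. For $D=2$ we can merge the sites into large bricks arranged as in a brick wall. Each term then meets at most three mutually adjacent bricks, and we obtain a two-body Markov network on the triangular lattice. If $H$ has no shallow ground state, then by (iii) and (iv) neither has $\tilde H$. Theorem~\ref{thm:BV} then shows that no merging into blocks of bounded size turns $\tilde H$ into a sum of commuting two-body terms.

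The idea of the proof is that a term becomes one-body when all its particles are carried into one place, and that carrying a particle is a two-body process. Moving gadget particles go back to \cite{K10,OY11}, and our controllers are clocks of the Feynman-Kitaev type \cite{KSV02}. There are two difficulties. Overlapping terms compete for the same particles, which we resolve by nesting the containers used to carry them. The Hilbert space also contains states with missing or duplicated particles, on which the terms fail to commute. An energy penalty cannot restore commutation on these states. We instead arrange that, in each of them, the failure is confined to clusters of bounded size.

\subsection{Records and boxes}

We call the elementary systems {\em registers}; they will be grouped into sites later. Set
\begin{equation}
\chi=2^D,\qquad R=2^\chi r,\qquad n_*=2^D(2\cdot3^D+1),
\end{equation}
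and $\ell=2Rn_*+1$. Tile $\mathbb Z^D$ by a grid of cubes of side $\ell$, and call their non-empty intersections with $\Lambda$ {\em cells}. Color the cells and their points with colors $1,\ldots,\chi$ according to the parities of their grid coordinates. Two cells are {\em adjacent} if their grid distance is at most one, so a cell is adjacent to itself. Points in non-adjacent cells are more than $2R$ apart, and distinct adjacent cells have different colors.

We first move the energy onto single registers, as in \cite{BV05}. At each $g$, add a {\em record} whose basis states $|e\rangle$ are labeled by the distinct eigenvalues of $h_g=\sum_ee\,\Pi_{g,e}$. Define
\begin{equation}
E_g=\sum_ee\kb ee,\qquad P_g=1-\sum_e\Pi_{g,e}\otimes\kb ee .
\end{equation}
All these operators commute, and the $P_g$ are projectors. Writing the values of the $h_g$ coherently into the records is a local circuit $W_0$. Its image is $\bigcap_g\ker P_g$, and $\sum_gE_gW_0=W_0H$. The particles and the records are the registers of stage $0$.

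For $c=1,\ldots,\chi$, the registers of stage $c$ are the following. Each register $v$ of stage $c-1$ gives a {\em home} at the same position, with space $\cH_v\oplus\mathbb C$; the added state means that $v$ is absent. For each $g$ of color $c$, let $S_g=(v_1,\ldots,v_m)$ list the registers of stage $c-1$ within distance $2^{c-1}r$ of $g$. We place at $g$ a {\em box} with space
\begin{equation}
\mathbb C^2\otimes\bigoplus_{t=0}^m\cH_{v_1}\otimes\cdots\otimes\cH_{v_t}.
\end{equation}
In summand $t$, the box holds the first $t$ registers of its list. The qubit is a {\em switch}, with operators $n_g=\kb11$ and $\sigma_g^+=\kb10$. Only the registers of the last stage $\chi$ are physical. There are at most three of them at each point, and their dimensions are bounded.

An operator $O$ on a register $v$ of stage $c-1$ can act wherever $v$ may be. It acts on the home as $O\oplus0$. On a box that lists $v$, it acts as $O$ on the summands that contain $v$ and as $0$ on the others. Each of these maps is a non-unital $*$-homomorphism into the operators on one register. We call them {\em slots} of $v$, and compose them to obtain slots at all later stages.

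Distinct slots between two given stages have commuting images, whether or not they belong to the same register. This is clear for one step. For several steps it follows by considering the last step at which the two compositions differ. Step $c$ displaces a register by at most $2^{c-1}r$, so the first $c$ steps together displace it by at most $(2^c-1)r$.

Define the lift $O^{(c)}=\sum_xx(O)$, where $x$ runs over the slots of $v$ at stage $c$; if $v$ has stage $c$, then $O^{(c)}=O$. For an operator $Y$ on a specified set of registers of one stage, define $Y^{(c)}$ by linear extension of $(\bigotimes_vO_v)^{(c)}=\prod_vO_v^{(c)}$. It is a sum of {\em copies} of $Y$, one for each choice of a slot for each register. We write $\hat Y=Y^{(\chi)}$. The lifts $N_v^{(c)}$ and $\hat N_v$ of the identity on $v$ count how many times $v$ is present. We need three facts, which also hold when the construction is stopped before stage $\chi$.

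(S1) The image of any slot of a register of stage $c$ commutes with $\hat N_u$ when $u$ has stage at least $c$, and with $\hat n_g$ when $g$ has color greater than $c$. Indeed, the slot factors through a slot $z$ of a register of the same stage as $u$, or as box $g$. Its image commutes with $z(1)$ and with the images of all other slots from that stage. If $z$ is a slot of box $g$, it also commutes with $z(n_g)$, because the switch is a separate tensor factor.

(S2) If $Y$ commutes with a sum $\sum_vO_v$ of one-register operators of its own stage, then every copy of $Y$ commutes with $\sum_v\hat O_v$. The reason is that each copy map $\xi$ satisfies $[\hat O_v,\xi(Y)]=\xi([O_v,Y])$.

(S3) Let $S$ be a set of registers of stage $c$. On the subspace where $\hat N_v=1$ for all $v\in S$, the map $Y\mapsto\hat Y$ is a unital $*$-representation $\pi_S$ of the operators on $S$. Indeed, the commuting projectors $x(1)$ of each register sum to one there, so they are orthogonal. If $O$ acts on one register of an earlier stage whose slots at stage $c$ lie in $S$, then $\pi_S(O^{(c)})=\hat O$.

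We now define the Hamiltonian of a box $g$ of color $c$. Let $T_{g,t}$ be the partial isometry that moves $v_t$ from its home into the box when the box holds $t-1$ registers. Let $f_g$ project onto the full box, $t=m$. Moving a register does not alter its state, so
\begin{equation}
T_{g,t},\ f_g,\ n_g,\ \sigma_g^+\ \text{ commute with }O^{(c)}
\label{eq:blind}
\end{equation}
for every one-register operator $O$ of a stage before $c$.

Regard $P_g$ as an operator on the registers of stage $0$ within distance $r$ of $g$. The displacement bound shows that $P_g^{(c-1)}$ acts within $S_g$. Let $\bar P_g$ act as $P_g^{(c-1)}$ on the contents of the full box and as $0$ on the other summands. Set
\begin{align}
M_{g,t}&=n_g\big(T_{g,t}^\dagger T_{g,t}+T_{g,t}T_{g,t}^\dagger-T_{g,t}-T_{g,t}^\dagger\big),\\
K_g&=\widehat{n_g\bar P_g}+\sum_{t=1}^m\hat M_{g,t}=\sum_xK_{g,x}.
\label{eq:K}
\end{align}
Here $n_g\bar P_g$ is lifted as an operator on the box, and $M_{g,t}$ as an operator on the box and one home. The term $K_{g,x}$ collects the copies that use slot $x$ of the box. Each copy acts on at most two physical registers. The operators $K_g$, $\hat\sigma_g^+$, and $\hat P_g$ all act within distance $R$ of $g$.

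\begin{lemma}
Every $K_{g,x}$ commutes with all $\hat N_u$, $\hat E_{g'}$, and $\hat n_{g'}$. So does $\hat\sigma_g^+$, except that $[\hat n_g,\hat\sigma_g^+]=\hat\sigma_g^+$.
\label{lemma:conserve}
\end{lemma}

Let $c$ be the color of $g$. Fact (S1) covers $u$ of stage at least $c$ and $g'$ of color greater than $c$ in $\hat n_{g'}$. The identity in (S2) covers $\hat n_{g'}$ for $g'$ of color $c$, including the exception. In the remaining cases we have a lift $\hat O$, where $O$ is the identity, $E_{g'}$, or $n_{g'}$ on a register of a stage before $c$. By (S2) and \eq{blind}, it suffices to show that $\bar P_g$ commutes with $O^{(c)}$. On the full box, the part of $O^{(c)}$ located in the box equals the part of $O^{(c-1)}$ located in $S_g$. We thus need $[P_g^{(c-1)},O^{(c-1)}]=0$. This follows from (S1) for the identity and for $n_{g'}$, and from (S2) for $E_{g'}$, which proves the lemma.

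\subsection{Controllers}

Each cell becomes a site and receives the physical registers located in it. We add two further kinds of registers. Number the points of a cell $w$ by $1,\ldots,|w|$, and identify $g\in w$ with its number. Each cell $b$ adjacent to $w$ receives a {\em pointer} $\lambda_{b,w}$ with values $0,1,\ldots,|w|$. We write $\ind{\cdots}$ for the diagonal projector onto a condition. If $b(x)$ is the cell containing slot $x$, we define
\begin{equation}
\tilde K_g=\sum_x\ind{\lambda_{b(x),w}=g}\,K_{g,x},\qquad g\in w.
\end{equation}
This is still two-body, since the pointer lies in the same site as the slot.

The site $w$ also receives a {\em controller}. Its basis states are the vertices of a tree made of a root and one path, or {\em branch}, for each $g\in w$. An edge from $a$ to $a'$, directed away from the root, carries an operator $U$ and contributes
\begin{equation}
\kb aa+\kb{a'}{a'}-\kb{a'}a\,U-U^\dagger\kb a{a'}.
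\label{eq:edge}
\end{equation}
Branch $g$ begins with a sequence of {\em tests}, specified below. It continues with one edge $(g,b)$ for each cell $b$ adjacent to $w$, which carries $U=\kb g0$ on $\lambda_{b,w}$. Its last edge carries $U=\hat\sigma_g^+$. Let $C_g$ be the sum of \eq{edge} over branch $g$.

The {\em charges} of the cell $w$ are the operators
\begin{align}
&\hat N_v-1,\\
&\hat n_g-\ind{\text{controller at the end of branch }g},
\label{eq:Qswitch}\\
&\lambda_{b,w}-\sum_{g\in w}g\,\ind{\text{controller beyond edge }(g,b)},
\label{eq:Qpointer}
\end{align}
for all registers $v$ of stages $0,\ldots,\chi$ located in $w$, all $g\in w$, and all $b$ adjacent to $w$. Each charge is a sum of one-site diagonal operators on cells adjacent to $w$. If $\kappa$ is the largest number of physical slots of a register, its eigenvalues are integers of modulus at most $q_*=\max(\kappa,\ell^D)$.

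Every branch of $w$ has one test for each charge $Q$ of a cell within grid distance two of $w$ and each integer $q$ with $0<|q|\leq q_*$. This test carries
\begin{equation}
U=1-Q/q.
\end{equation}
The definition is not circular, since neither $q_*$ nor the number of charges depends on the trees. Tests are two-body because $Q$ is a sum of one-site operators. If all tested charges vanish, every test has $U=1$. Otherwise some test on every branch has $U=0$.

With constants $J,J'>0$ to be fixed later, the Hamiltonian is
\begin{align}
A_w&=\sum_{g\in w}(C_g+\tilde K_g),\\
\tilde H&=\sum_g\hat E_g+J\Big(\sum_wA_w+J'\sum_QQ^2\Big).
\label{eq:Htilde}
\end{align}
Each of its terms is two-body and has bounded range, which gives (i).

Every $C_g$ and $\tilde K_g$ commutes with all charges and all $\hat E_{g'}$. This follows from Lemma~\ref{lemma:conserve}, once we note that the controller terms in Eqs.~(\ref{eq:Qswitch}, \ref{eq:Qpointer}) vanish at both ends of a test, and compensate the change of a pointer or switch on the other edges. We may therefore work in one joint eigenspace of the charges, which we call a {\em sector}. In a given sector, a cell is {\em good} if all the charges that it tests vanish, and {\em bad} otherwise.

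\subsection{Good cells commute with their neighbors}

\begin{lemma}
There is a constant $\gamma>0$ such that, on any sector in which $w$ is good,
\begin{enumerate}
\item[(a)] $A_w$ commutes with $C_g$ and $\tilde K_g$ for every $g\notin w$;
\item[(b)] $A_w^2\geq\gamma A_w$, and $A_w\geq\gamma\hat P_g\geq0$ for every $g\in w$.
\end{enumerate}
\label{lemma:good}
\end{lemma}

We start by showing that, on such a sector, every $g$ in a cell adjacent to $w$ satisfies
\begin{equation}
\tilde K_g=K_g=\widehat{n_gf_g}\,\hat P_g+\sum_t\hat M_{g,t}.
\label{eq:simple}
\end{equation}
For the first equality, note that $K_{g,x}=K_{g,x}\,x(n_g)$. On a basis state with $x(n_g)=1$ we have $\hat n_g\geq1$. The charges in Eqs.~(\ref{eq:Qswitch}, \ref{eq:Qpointer}) vanish for the cell of $g$, so its controller is at the end of branch $g$ and all its pointers equal $g$. The condition on the pointer is thus automatic.

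For the second equality, let $c$ be the color of $g$ and work first at stage $c$. If the box is full and $N_v^{(c)}=1$ for all $v\in S_g$, every other slot of these registers is empty. Their lifted operators then act on the contents of the box. Hence $\bar P_g=f_gP_g^{(c)}$ on the subspace where these $N_v^{(c)}$ equal one. All registers involved lie within distance $R$ of $g$, so they are present exactly once in our sector. Fact (S3) carries the identity to the physical registers.

To prove (a), replace the charges in the tests by their values. If $g$ lies in a cell that is not adjacent to $w$, the operators in question now act on disjoint registers. If it lies in an adjacent cell, that cell has a different color, and its own controller and pointers. Consider the operators $\hat M_{g,t}$, $\widehat{n_gf_g}$, $\hat\sigma_g^+$, and their adjoints, for a point of color $c$. They are polynomials in lifts of one-register operators of stage $c$. By \eq{blind} and (S2), they commute with the lifts of all one-register operators of earlier stages. They therefore commute with the corresponding operators of every other color, and with every $\hat P_{g'}$. The projectors $\hat P_{g'}$ of the two cells commute by (S3) at stage $0$. Equation~\eqref{eq:simple} now gives (a).

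To prove (b), let $c$ be the color of $w$ and $S_w=\bigcup_{g\in w}S_g$. No box of another cell of color $c$ lists a register of $S_w$. Let $S$ consist of the boxes of $w$ and the homes of $S_w$. On our sector, $A_w$ is the image under $\pi_S$ of an operator $a_w$ on $S$, the controller, and the pointers of $w$. This operator is obtained by setting all tests to $1$, replacing $\tilde K_g$ by $K_g$, and removing the hats.

Restrict $a_w$ to the subspace where $N_v^{(c)}=1$ for $v\in S_w$, and where the charges in Eqs.~(\ref{eq:Qswitch}, \ref{eq:Qpointer}), without hats, vanish. The switches and pointers are then determined by the controller, and the subspace is
\begin{equation}
\mathbb C^{\Omega_w}\otimes\bigotimes_{v\in S_w}\cH_v .
\label{eq:factor}
\end{equation}
An element of $\Omega_w$ is a vertex of the tree together with a filling $(t_g)_{g\in w}$ of the boxes in which no register is in two boxes. On this space,
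\begin{equation}
a_w=L_w\otimes1+\sum_{g\in w}F_g\otimes P_g^{(c-1)} .
\label{eq:aw}
\end{equation}
Here $F_g\neq0$ projects onto the elements with box $g$ full and the controller at the end of branch $g$. The matrix $L_w$ is the Laplacian of a graph on $\Omega_w$. Its edges move the controller by one step, or change $t_g$ by one when the controller is at the end of branch $g$. This graph is connected, because the controller can visit the boxes in turn and empty them.

Restrict further to states in which each register of stage $0$ within distance $r$ of $w$ is present once. By (S3), the $P_g^{(c-1)}$ are then commuting projectors. On a joint eigenspace with eigenvalues $p_g$, we have $a_w=L_w+\sum_gp_gF_g$. This matrix is positive semidefinite. By connectivity, it is singular only if all $p_g=0$, and its kernel is then spanned by the uniform superposition $|\omega_w\rangle$. It is an integer matrix with bounded size and entries, so its non-zero eigenvalues are at least some constant $\gamma>0$. The inequalities of (b) thus hold for $a_w$ under our restrictions. All these restrictions hold in our sector, and representations preserve operator inequalities. This proves the lemma.

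\subsection{Bad cells form small clusters}

We now prove (ii). Fix a sector and a bad cell $w$. Cutting each branch at its first vanishing test divides the tree into a root part and one outer part for each branch. No term moves the controller between parts. We can thus refine the sector by specifying the part occupied by the controller of every bad cell.

If the controller of $w$ lies in the root part, it can cross only tests. The operator $B_w=\sum_{g\in w}C_g$ then acts on the controller alone, so it commutes with every $\tilde K_g$ and with the $C_g$ of all other cells. If instead the controller is trapped in the outer part of a branch $g_*$, then $C_g=0$ for the other $g\in w$, and we set $B_w=0$. In both cases
\begin{equation}
A_w=B_w+\sum_{g\in w}X_g,
\end{equation}
where $X_g=\tilde K_g+C_g$ if the controller is trapped in branch $g$, and $X_g=\tilde K_g$ otherwise.

Let $\mu_b$ be the value of the charge in \eq{Qpointer}. In the refined sector, the pointer $\lambda_{b,w}$ can only equal $\mu_b$ or, for a trapped controller, $\mu_b+g_*$. Call $g\in w$ {\em live} if it is one of these values for some $b$, or if it is $g_*$. Then $X_g=0$ unless $g$ is live, and each bad cell has at most $2\cdot3^D+1$ live points. This bound does not depend on $\ell$, which is the purpose of the pointers.

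If two live points $g$ and $g'$ are more than $2R$ apart, then $X_g$ and $X_{g'}$ commute. They share no register unless they lie in the same cell, and in that case they share only pointers. At most one of them, say $X_g$, changes a pointer. It does so between $0$ and $g$, which commutes with $\ind{\lambda_{b,w}=g'}$.

Join two live points when they are within distance $2R$, and call the connected components {\em clusters}. A cluster has at most $n_*$ points. Otherwise it would contain a connected set of $n_*+1$ points, of diameter at most $2Rn_*<\ell$. Such a set meets at most $2^D$ cells, which together contain at most $n_*$ live points.

On each refined sector we have obtained a decomposition
\begin{equation}
\sum_wA_w=\sum_{w\text{ good}}A_w+\sum_{w\text{ bad}}B_w+\sum_{\text{clusters }Z}\Big(\sum_{g\in Z}X_g\Big).
\label{eq:decomp}
\end{equation}
Its terms commute by Lemma~\ref{lemma:good}(a) and the preceding paragraphs. Whether a cell is good, whether its controller is trapped in a given branch, and whether a given set is a cluster are all decided by charges and controllers within a bounded distance. The projectors onto these events are therefore local and diagonal, and they commute with all $C_g$ and $\tilde K_g$. Multiplying each possible term of \eq{decomp} by the projector onto the event that it appears gives local Hermitian operators on the whole Hilbert space. They sum to $\sum_wA_w$, and they commute because they do so on every refined sector. The terms $\hat E_g$ and $Q^2$ commute with them and with each other. This proves (ii).

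\subsection{The low-energy space}

Consider the sector in which all charges vanish. Applying \eq{factor} for $c=\chi,\ldots,1$ identifies it with the Hilbert space of stage $0$ tensored with $\bigotimes_w\mathbb C^{\Omega_w}$. Under this identification, $\hat E_g=E_g$ and $A_w=L_w+\sum_gF_gP_g$. The common kernel of all $A_w$ in this sector is therefore the image of
\begin{equation}
W|\psi\rangle=W_0|\psi\rangle\otimes\bigotimes_w|\omega_w\rangle .
\end{equation}
In terms of registers, $W=W_\chi\cdots W_1W_0$. The layer $W_c$ maps each $S_w$ of color $c$ into the space of \eq{factor} by appending $|\omega_w\rangle$, and places all other registers in their homes. These sets $S_w$ are disjoint and have bounded diameter, so $W$ is a local circuit. Moreover $\tilde HW=\sum_g\hat E_gW=WH$, which is (iii).

For (iv), let $\Theta_w$ project onto the states in which $w$ is good and $A_w=0$. These projectors commute with each other, with the charges, and with the $\hat E_g$. The operator $\cN=\sum_w(1-\Theta_w)$ has the image of $W$ as its kernel. A non-zero charge makes at most $5^D$ cells bad. With $J'=5^D(\gamma+\max_w\|A_w\|)$, Lemma~\ref{lemma:good}(b) therefore gives
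\begin{equation}
\tilde H\geq\sum_g\hat E_g+J\gamma\,\cN .
\label{eq:lower}
\end{equation}

Take a joint eigenvector $|\phi\rangle$ of the charges, the $\Theta_w$, and the $\hat E_g$, with $\cN=\nu\geq1$ and $\hat E_g=e_g$. Let $\Lambda'$ be the union of the cells with $\Theta_w=1$. It omits at most $\nu\ell^D$ points. Lemma~\ref{lemma:good}(b) gives $\hat P_g|\phi\rangle=0$ for $g\in\Lambda'$. Now apply (S3) to the registers of stage $0$ within distance $r$ of $\Lambda'$. The image of the projector
\begin{equation}
\prod_{g\in\Lambda'}(1-P_g)\,\ind{E_g=e_g}
\end{equation}
fixes $|\phi\rangle$, so this projector is non-zero. Hence the $h_g$ with $g\in\Lambda'$ have a joint eigenvector with eigenvalues $e_g$. Evaluating $H$ on it shows that $\sum_{g\in\Lambda'}e_g\geq E_{\min}-\nu\ell^D$. Each remaining $e_g$ is at least $-\kappa$. The eigenvalue of the right side of \eq{lower} on $|\phi\rangle$ is thus at least
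\begin{equation}
E_{\min}+\nu\big(J\gamma-(1+\kappa)\ell^D\big).
\end{equation}
Choosing $J\gamma=\Delta+(1+\kappa)\ell^D$ gives (iv) and completes the proof of Theorem~\ref{thm:lattice}.

\section{Conclusion and Discussion}

We have shown that the triangle-free hypothesis in the theorem of Brown and Poulin cannot be replaced by the hypothesis that the Hamiltonian is two-body. On the triangular lattice, a two-body Markov network need not have commuting clique terms. When it has a commuting decomposition, its ground space can be that of any finite-range commuting lattice model up to a local circuit, or that of any LDPC stabilizer code up to a circuit of bounded depth. The change already occurs between two colors and three. With bounded site dimension, positive networks on bipartite graphs are mixtures of shallow states, while two-body networks on three-colorable graphs can be almost perfectly distinguishable from all such mixtures.

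The same examples mark a limit of the Bravyi-Vyalyi Theorem. That theorem requires a single decomposition that is both two-body and commuting. Having one decomposition of each kind does not restrict the ground-state phase of a commuting lattice model, nor does it restrict its ground energy, which Theorem~\ref{thm:lattice} preserves exactly.

Our results have three limitations. First, the site dimension and the couplings in Theorem~\ref{thm:lattice} are very large, and the sites in Theorem~\ref{thm:stab} also contain many qubits. We do not know whether a two-body Markov network of single qubits can have topologically ordered ground states. Second, for non-Pauli terms we use large cells with a fixed number of colors, and we do not know whether the construction extends to all graphs of bounded degree. Third, all our examples become sums of commuting local terms after bounded coarse graining. They therefore do not bear on the separate question, raised in \cite{BP12}, of whether every shield commuting Hamiltonian has this property.

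\end{document}
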